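# Approximation thresholds, under the Unique Games Conjecture, for lot sizing with identical suppliers, capacities, minimum order quantities and dynamic time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing over $T$ periods with $m$ identical suppliers, where $m$ is part of the input. Each supplier delivers lots of size between $L\ge1$ and $U$, and its consecutive lots are separated by at least $Q$ and at most $R$ periods. For $m=1$ the problem is known to be polynomial with concave costs. For general $m$ we give an $O(T^4\log^2T)$ algorithm that respects all the constraints. Its approximation ratio is $2-L/U$ for set-up plus non-speculative linear costs, and $U/L$ for concave production and linear storage costs. Under the Unique Games Conjecture, and for every fixed pair $L<U$, it is NP-hard to achieve a smaller constant in either case, or any constant with concave storage costs. Without any complexity assumption, the same two numbers are the best integrality gaps of cost-independent linear relaxations of polynomial size, for non-speculative and for arbitrary linear costs respectively. Finally, for every fixed pair $L<U$, minimizing the total inventory is strongly NP-hard.

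**Keywords:** Lot-sizing, approximation algorithm, minimum order quantity, capacity constraint, dynamic time window, extended formulation

## 1 Introduction

This paper considers a retailer who buys one item from $m$ suppliers, all bound by the same stability contract [13]. The contract sets a capacity $U$ and a minimum order quantity (MOQ) $L\ge1$ for each lot. It also sets a dynamic time window (DTW): the number of periods between consecutive lots of a supplier lies between $Q$ and $R$. The retailer must meet known demands over $T$ periods at minimum cost. The suppliers may also be read as parallel machines or as the trucks of a fleet. We denote this problem by $m$-CLSP-MOQ-DTW.

The case of a single source is well understood. It is NP-hard with time-varying capacities [1], but Florian and Klein [9] solved it for a constant capacity and concave costs. Okhrin and Richter [19] and Hellion *et al.* [11] added a constant MOQ. Koca *et al.* [15] allowed any fixed number of cost breakpoints, and Papadopoulos [22] recently accelerated their algorithm. Our starting point is the paper of Hellion, Mangione and Penz [12], who solved the problem with DTW and $m=1$ in $O(T^9)$. They asked whether set-up plus linear costs, or linear storage costs, make it easier. Their dynamic program remembers the date of the last order. With $m$ suppliers it would have to remember $m$ dates.

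Polyhedral methods avoid this difficulty when there is no MOQ. Pochet and Wolsey [23] gave a tight formulation for constant capacity and non-speculative costs. Results of Miller and Wolsey [18] show that it stays tight under bounds on the number of orders in arbitrary intervals; see also Conforti *et al.* [6]. Constantino [7] and Van Vyve [24] studied formulations with lower bounds on production, without time windows. We know of no approximation guarantee or hardness result for identical suppliers with both MOQ and DTW.

We show that the three cost structures mentioned in [12] behave differently when $m$ is part of the input.

| Costs | Ratio achieved | Hard for every fixed $1\le L<U$ and $\varepsilon>0$ |
|---|---|---|
| Set-up plus linear, non-speculative | $2-L/U$ | $2-L/U-\varepsilon$ |
| Concave production, linear storage | $U/L$ | $U/L-\varepsilon$ |
| Concave production and storage | none | every constant |

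In the last column, "hard" means NP-hard under the Unique Games Conjecture (UGC) of Khot [14]. A proof of the UGC has been announced in a recent preprint [20]; granting it, the table gives the exact thresholds unless P = NP. Our other results do not use the UGC. In particular, for linear costs, the first two bounds hold unconditionally for all cost-independent linear relaxations of polynomial size. The hardness does not come from large numbers: for $L=1$ and $U=2$ the thresholds are $3/2$ and $2$.

The algorithm replaces the inventory by a nearby function to which the network formulations of [6, 18] apply. For the lower bounds, we store integer variables in a periodic order calendar and let the demands evaluate functions of them. We then exhibit functions on which the algorithm's loss is unavoidable. The passage from such local gaps to hardness follows the approach of Manokaran *et al.* [17] and Ene *et al.* [8], and it uses Friedgut's theorem [10] in the manner of Chawla *et al.* [5].

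Section 2 states the problem. Section 3 gives the algorithm, and Section 4 the matching lower bounds. Section 5 treats stationary costs, and Section 6 concludes.

## 2 Problem description and notations

### 2.1 Description

The data are integers $d_t\ge0$, $m\ge1$, $1\le L\le U$ and $0\le Q\le R$, with $Q<T$. There is no initial inventory and no backlog. We write $D_t=d_1+\dots+d_t$, $\lambda=L/U$ and $x^+=\max\{x,0\}$. The symbol $[\mathcal C]$ equals 1 if condition $\mathcal C$ holds and 0 otherwise.

A lot of size $X$ in period $t$ costs $p_t(X)$, and an inventory $I$ at the end of period $t$ costs $h_t(I)$. These functions are non-negative, non-decreasing and concave, and can be evaluated in polynomial time. We use two restrictions:

- **(LS)** *Linear storage:* $h_t(I)=\eta_tI$.
- **(NS)** *Non-speculative costs:* (LS) holds, $p_t(X)=f_t+c_tX$, and $c_t+\eta_t\ge c_{t+1}$ for all $t$, where $c_{T+1}=0$.

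### 2.2 Mathematical formulation

Let $Y^j_t\in\{0,1\}$ indicate an order from supplier $j$ in period $t$, and let $X^j_t$ be its size. Put $X_t=\sum_jX^j_t$ and $Y_t=\sum_jY^j_t$. A *plan* is a feasible solution of the following program.

$$\text{Min}\ \sum_{t=1}^T\sum_{j=1}^m Y^j_t\,p_t(X^j_t)+\sum_{t=1}^Th_t(I_t)\tag{1}$$

$$X_t+I_{t-1}-I_t=d_t,\qquad I_t\ge0,\qquad I_0=0\tag{2}$$

$$LY^j_t\le X^j_t\le UY^j_t\tag{3}$$

$$\sum_{t'=t}^{t+R}Y^j_{t'}\ge1\qquad 1\le t\le T-R\tag{4}$$

$$\sum_{t'=t}^{t+Q}Y^j_{t'}\le1\qquad 1\le t\le T-Q\tag{5}$$

Constraints (3)–(5) hold for every supplier $j$. For $m=1$ this is the model of [12].

## 3 A polynomial time approximation algorithm

We first eliminate the supplier indices and the quantities. Let $N_t=Y_1+\dots+Y_t$.

**Definition 1.** *Calendars.* A calendar is an integer vector $0=N_0\le N_1\le\dots\le N_T$ such that, whenever the indices lie in $\{0,\dots,T\}$,

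$$N_{t+R+1}-N_t\ge m,\qquad N_{t+Q+1}-N_t\le m.\tag{6}$$

**Property 1.** *A vector $N$ comes from binary variables satisfying (4) and (5) if and only if it is a calendar.*

*Proof.* Summing (4) and (5) over the suppliers gives (6). Conversely, list the orders chronologically and assign them to the suppliers in cyclic order. The orders in an interval of periods are consecutive in the list. If there are at most $m$ of them, no supplier receives two. If there are at least $m$, every supplier receives one. Since $Q<T$, every period lies in a window of (5), so the variables $Y^j_t$ are binary. □

For a calendar $N$, define

$$\sigma_t(N)=\max_{t\le l\le T}\{D_l-D_t+U(N_t-N_l)\},\qquad \tau_t(N)=\max_{0\le l\le t}\{D_l-D_t+L(N_t-N_l)\}.$$

The first is the inventory required by future capacities. The second is the inventory imposed by past minimum quantities. Both are non-negative. Put $s_t=\max\{\sigma_t,\tau_t\}$.

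**Property 2.** *A calendar $N$ supports a plan if and only if*

$$N_t\ge\lceil D_t/U\rceil\quad\text{for all }t.\tag{7}$$

*Every plan with this calendar has $I_t\ge s_t(N)$, and one of them has $I_t=s_t(N)$ for all $t$.*

*Proof.* Condition (7) and the lower bounds follow by summing (2) and (3) over intervals.

Assume (7). For each $l$, consider the sequence in $t$ equal to $D_l+U(N_t-N_l)$ for $t\le l$ and to $D_l+L(N_t-N_l)$ for $t\ge l$. Its increment in period $t$ lies in $[LY_t,UY_t]$. The same is then true of the pointwise maximum of these sequences, which is $D_t+s_t(N)$. By (7), this maximum is 0 at $t=0$. Take it as the cumulative production, and divide each $X_t$ equally among the $Y_t$ lots. □

The function $s_t$ mixes the two slopes $L$ and $U$. We replace it by a sum of two functions with one slope each:

$$\rho_t=\max\{\tau_t,\lambda\sigma_t\},\qquad g_t=\rho_t+(1-\lambda)\sigma_t.$$

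**Property 3.** $s_t\le g_t\le(2-\lambda)s_t$.

*Proof.* We have $g_t\ge\rho_t\ge\tau_t$ and $g_t\ge\lambda\sigma_t+(1-\lambda)\sigma_t=\sigma_t$. The upper bound follows from $\rho_t\le s_t$ and $\sigma_t\le s_t$. □

Since $\lambda U=L$, both $\sigma_t$ and $\rho_t$ have the form

$$\varphi(N)=\max_{l\in S}\{\gamma_l+C(N_t-N_l)\},\qquad t\in S,\quad\gamma_t=0,\tag{8}$$

with $C=U$ and $C=L$ respectively. A *difference constraint* bounds the difference of two variables by an integer. The next property is a version of the network formulation of a mixing set [6, 18].

**Property 4.** *For a function (8), there are $O(T)$ additional variables $M$, $O(T)$ difference constraints on $(N,M)$, and a linear function $\hat\varphi(N,M)$ with two properties. Under these constraints $\hat\varphi\ge0$, and $\min_M\hat\varphi(N,M)=\varphi(N)$ for every integer $N$.*

*Proof.* Write $\gamma_l/C=k_l+r_l$ with $k_l$ integer and $0\le r_l<1$. Let $1=\theta_0>\theta_1>\dots>\theta_J=0$ consist of 1 and the distinct values $r_l$. A real number $v$ whose fractional part is some $r_l$ satisfies

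$$v=\sum_{j=0}^{J-1}(\theta_j-\theta_{j+1})\lfloor v+1-\theta_j\rfloor.$$

Each floor is non-decreasing in $v$, so it commutes with a maximum. For integer $N$ we obtain

$$\varphi(N)=C\Big(N_t-\sum_{j=0}^{J-1}(\theta_j-\theta_{j+1})M_j\Big),\qquad M_j=\min_{l\in S}\{N_l-k_l-[r_l\ge\theta_j]\}.$$

Let $\hat\varphi$ be the first expression, with $M$ regarded as a variable. The displayed values $M_j$ form the componentwise greatest solution of the following constraints, where $l\in S$ and $1\le j<J$:

$$M_0\le N_l-k_l,\qquad M_j\le M_{j-1},\qquad M_j\le N_l-k_l-1\ \text{ if }r_l=\theta_j.$$

They therefore minimize $\hat\varphi$. Finally, every solution has $M_j\le M_0\le N_t$, so $\hat\varphi\ge0$. □

**Algorithm 1**

1. Under (NS), set $a_t=f_t$ and $b_t=c_t+\eta_t-c_{t+1}$. Under (LS) alone, set $a_t=p_t(U)$ and $b_t=\eta_t$.
2. Find a calendar satisfying (7) that minimizes $Z(N)=\sum_t\big(a_tY_t+b_tg_t(N)\big)$, or report that none exists.
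3. Return the plan given by Properties 2 and 1, described by the totals $X_t,Y_t$ and the cyclic assignment rule.

**Definition 2.** *Linear relaxations.* A linear relaxation is a polyhedron, in the variables $X_t,Y_t,I_t$ and any additional ones, whose projection contains all plans. It may depend on all the data except the costs. Its size is its number of inequalities. Its gap, for a class of objectives $\sum_t(f_tY_t+c_tX_t+\eta_tI_t)$ with non-negative coefficients, is the least $\gamma$ such that the optimal cost is always at most $\gamma$ times the minimum over the polyhedron.

**Theorem 1.** *Algorithm 1 uses $O(T^4\log^2T)$ arithmetic operations. Its approximation ratio is at most $2-L/U$ under (NS), and at most $U/L$ under (LS). Moreover, there is a linear relaxation of size $O(T^2)$ whose gap is at most $2-L/U$ under (NS), and at most $U/L$ for all set-up plus linear costs.*

*Proof.* Apply Property 4 to every $\sigma_t$ and $\rho_t$. Step 2 becomes the minimization of a non-negative linear function under $O(T^2)$ difference constraints on $O(T^2)$ variables, with $N_0=0$. This is the dual of an uncapacitated minimum cost flow problem with integer arc costs. If it is feasible, it has an integer optimal solution. Orlin's algorithm [21] takes $O(n\log n\,(n'+n\log n))$ operations on $n$ nodes and $n'$ arcs. Shortest path computations detect infeasibility and recover integer optimal potentials in $O(T^4)$. This gives the running time.

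Let $N$ be the computed calendar and $N^*$ that of an optimal plan $(X^*,Y^*,I^*)$. By Properties 2 and 3,

$$\sum_t\big(a_tY_t+b_ts_t(N)\big)\le Z(N)\le Z(N^*)\le\sum_t\big(a_tY_t^*+(2-\lambda)b_tI_t^*\big).\tag{9}$$

Under (NS), equation (2) shows that the cost of any plan is $\sum_t(c_td_t+a_tY_t+b_tI_t)$. The ratio $2-\lambda$ follows. Under (LS), concavity and monotonicity give $p_t(X)\le p_t(U)\le p_t(X)/\lambda$ for $L\le X\le U$. Since $2-\lambda\le1/\lambda$, the ratio $1/\lambda$ follows.

For the relaxation, take the difference constraints above and add (2), $Y_t=N_t-N_{t-1}$, $LY_t\le X_t\le UY_t$, $I_t\ge\hat\sigma_t$ and $I_t\ge\hat\rho_t$. Every plan extends to a solution. Since $Z(N)$ is also the fractional optimum of Step 2, the last expression in (9) bounds $Z(N)$ for any point $(X^*,Y^*,I^*)$ of the relaxation. The two gaps follow as before, using $(f_t+c_tU)Y^*_t\le(f_tY^*_t+c_tX^*_t)/\lambda$ for the second. □

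In particular, the algorithm is exact under (LS) when $L=U$.

## 4 Matching lower bounds

In this section and the next, $1\le L<U$ are fixed. We build instances with $Q=R=w-1$. Condition (6) then reads $N_{t+w}=N_t+m$, so a calendar repeats the same $m$ order dates in every *cycle* of $w$ periods. The horizon is a succession of *blocks*, each made of whole cycles.

### 4.1 Difference programs

**Definition 3.** *Difference programs.* A difference program has integer variables $z_1,\dots,z_n$ and a constant $z_0=0$. It has difference constraints, which include $0\le z_x\le K$ for every $x$, where $K$ is a positive integer. Its objective, to be minimized, is a combination with non-negative weights of terms of three types:

- type S: $\ \max\{0,\ U(z_x-z_a)+\alpha,\ L(z_x-z_b)+\beta,\ L(z_x-z_{b'})+\beta'\}$;
- type P: $\ \big(U\sum_{i=1}^k(z_x-z_{a_i})^+-U+L\big)^+$;
- type F: $\ [z_x>z_a]$.

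The constants $\alpha,\beta,\beta'$ and those of the constraints are integers of absolute value at most $K$.

These terms will be represented by a stock level, a purchase cost and a fixed storage charge.

**Property 5.** *Given a difference program and $\Lambda>0$, one can build an instance of $m$-CLSP-MOQ-DTW, in time polynomial in the input size and in $K$, such that:*

*(a) every feasible $z$ gives a plan, with at most one order per period, whose cost is the value of $z$;*

*(b) every plan of cost less than $\Lambda$ gives a feasible $z$ whose value is at most that cost.*

*The weights and $\Lambda$ affect only the costs, and not the plans in (a). Production is free if there is no term of type P. All costs are linear if there is no term of type F.*

*Proof.* **Preparation.** For each summand $(z_x-z_a)^+$ of a term of type P, append two consecutive variables $z_{j-1},z_j$ with the constraints $z_{j-1}\le z_a$ and $z_x\le z_j$. Call $j$ a *slot* of that term. A feasible $z$ is extended by $z_{j-1}=z_a$ and $z_j=\max\{z_a,z_x\}$. Let $n$ now count all the variables.

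Replace every constraint $z_x-z_a\le c$ by the term $\max\{0,U(z_x-z_a)-Uc\}$ with weight $\Lambda$. This is a term of type S with $b=b'=x$ and $\beta=\beta'=0$. It vanishes if the constraint holds, and costs at least $\Lambda$ otherwise. All constants are now at most $UK$ in absolute value.

**The calendar.** Put $e_j=2Kj$ for $0\le j\le n+1$, and $w=e_{n+1}$. Let $\nu_0=0$, and let $\nu_j-\nu_{j-1}$ be 0 if $j$ is a slot and $K$ otherwise. Set $m=\nu_{n+1}$.

Every calendar defines integers $z_j=N_{e_j}-\nu_j$, with $z_0=z_{n+1}=0$. Conversely, an extended feasible $z$ requires between 0 and $2K$ orders in each interval $(e_{j-1},e_j]$. It therefore comes from a calendar with at most one order per period.

We create one block per term. We show that in any plan the block costs at least the weighted term, provided for type P that the slot constraints hold. We also show that a feasible $z$ attains equality with zero inventory at both ends of the block. This proves (a) and (b). Unspecified demands and costs are zero.

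**Type S.** Let $t_0$ be the end of the previous block, or 0 for the first block, and put $C=4UK$. Choose $t_0<t_1<\dots<t_5$, with $t_1,\dots,t_5$ congruent modulo $w$ to $e_{b'},e_b,e_x,e_a,0$. Let $\mu_i$ be the number of orders in $(t_{i-1},t_i]$ when $z=0$. Using $O(C)$ cycles, we ensure that every $\mu_i\ge3C$. The block ends at $t_5$, and has the non-negative demands

$$d_{t_1}=L\mu_1+C,\quad d_{t_2}=L\mu_2+\beta-\beta',\quad d_{t_3}=L\mu_3-\beta,\quad d_{t_4}=U\mu_4+\alpha,\quad d_{t_5}=L\mu_5+C.$$

The storage rate $\eta_{t_3}$ is the weight of the term. Taking $l=t_4$ in $\sigma_{t_3}$ and $l=t_2,t_1$ in $\tau_{t_3}$ gives the last three expressions of the term. Thus $I_{t_3}$ is at least the term in every plan.

Now let $z$ be feasible, and apply Property 2 to the block alone, counting $D$ and $N$ from $t_0$. Put $\xi_l=D_l-LN_l$ and $\zeta_l=D_l-UN_l$, so that

$$\tau_t=\max_{l\le t}\xi_l-\xi_t,\qquad\sigma_t=\max_{l\ge t}\zeta_l-\zeta_t.$$

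Both sequences can increase only in a demand period, so it suffices to examine $t_0,\dots,t_5$. We have $\xi_{t_0}=0$ and

$$\xi_{t_1}=C-Lz_{b'},\qquad\xi_{t_2}=C+\beta-\beta'-Lz_b,\qquad\xi_{t_3}=C-\beta'-Lz_x,$$

$$\xi_{t_4}=C+\alpha-\beta'+(U-L)\mu_4-Lz_a,\qquad\xi_{t_5}=2C+\alpha-\beta'+(U-L)\mu_4.$$

The numbers $|\alpha|,|\beta|,|\beta'|$ and $Uz_j$ are at most $C/4$. Three facts follow.

- For $i\ge1$ we have $\zeta_{t_i}=\xi_{t_i}-(U-L)N_{t_i}\le5C/2-\mu_1\le0$. So the block is feasible.
- The largest value of $\xi$ is $\xi_{t_5}$. So the least final inventory is zero.
- We have $\xi_{t_0}\le\xi_{t_3}$ and $\zeta_{t_5}-\zeta_{t_4}\le5C/4-\mu_5\le0$. So $t_0$ and $t_5$ do not affect $s_{t_3}$, which equals the term.

**Type F.** Use the block of $\max\{0,U(z_x-z_a)\}$, and charge the weight whenever $I_{t_3}>0$.

**Type P.** The block is a single cycle $(t_0,t_0+w]$, with demand $Um-U+L$ in its last period. Call a period of the block *priced* if, modulo $w$, it lies in $(e_{j-1},e_j]$ for a slot $j$ of the term. The unit production cost in the priced periods and the storage rate $\eta_{t_0}$ both equal the weight.

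Let $y$ be the number of orders in priced periods. The other orders supply at most $U(m-y)$ units. Hence $I_{t_0}$ plus the priced production is at least $(Uy-U+L)^+$. The slot constraints give $y\ge\sum_i(z_x-z_{a_i})^+$, with equality for an extended feasible $z$. To attain the bound, give size $U$ to all lots but one. Give that one size $L$, choosing it in a priced period if $y\ge1$. □

### 4.2 Patterns

**Definition 4.** *Patterns.* A pattern consists of a function $\Phi:\mathbb Z^r\to\mathbb Z_+$ and $k\ge2$ vectors $y^0,\dots,y^{k-1}\in\mathbb Z_+^r$ whose sum $\bar y$ has entries at most $k$. Its two values are

$$A=\sum_{i=0}^{k-1}\Phi(y^i),\qquad B=\sum_{s=0}^{k-1}\Phi\big([s<\bar y_1],\dots,[s<\bar y_r]\big).$$

Thus $A/k$ is the average cost of the vectors. The number $B/k$ is the average cost when their mean is rounded with one common random threshold. We use three patterns.

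**Pattern S.** Let $k=\lceil U/L\rceil$ and

$$\Phi(y)=\max\{0,\ Uy_1,\ Ly_2,\ Ly_3+U-kL\}.$$

Take $y^0=(1,k-1,k)$, and let the other vectors be zero. Then $A=U$. The rounded vectors are $(1,1,1)$ once, $(0,1,1)$ exactly $k-2$ times, and $(0,0,1)$ once. Since $0<U-(k-1)L\le L$,

$$B=U+(k-2)L+\big(U-(k-1)L\big)=2U-L.$$

**Pattern P.** Let $r=k$ and $\Phi(y)=(U\sum_jy_j^+-U+L)^+$, and take the $k$ unit vectors. Then $A=kL$ and $B=(k-1)U+L$, so $B/A$ tends to $U/L$ as $k$ grows.

**Pattern F.** Let $r=1$ and $\Phi(y)=[y>0]$. Take $y^0=k$, and let the other values be zero. Then $A=1$ and $B=k$.

A *unique game* has a vertex set $V$, labels $1,\dots,q$, and a probability distribution on edges $(u,v,\pi)$, where $\pi$ permutes the labels. A labelling $\ell$ satisfies such an edge if $\ell(u)=\pi(\ell(v))$. Let $\mathrm{val}(\ell)$ be the probability that an edge is satisfied. The value of the game is the maximum of $\mathrm{val}(\ell)$.

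We use Friedgut's theorem [10] in the following form. For all $S,\varepsilon>0$ there is $J$ with this property: if $f:\{0,1\}^n\to\{0,1\}$ satisfies $\sum_i\Pr[f(\omega)\ne f(\omega^{\oplus i})]\le S$, then $f$ agrees with a function of at most $J$ bits outside a set of measure at most $\varepsilon$. Here $\omega$ is uniform, $\omega^{\oplus i}$ is $\omega$ with bit $i$ flipped, and $J$ does not depend on $n$.

**Property 6.** *Fix one of these patterns and a rational $\varepsilon\in(0,1)$. There are constants $A'\le A+2\varepsilon$, $\Gamma>0$ and $\delta>0$ such that, for every fixed $q$, a unique game can be transformed in polynomial time into a difference program with constant $K$, where:*

*(i) every labelling $\ell$ gives a feasible solution of value $A'+\Gamma(1-\mathrm{val}(\ell))$;*

*(ii) if the game has value at most $\delta$, every feasible solution has value at least $B'=(1-(4r+8)\varepsilon)B$.*

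*The terms have type S or the type of the pattern. Given $V$ and $q$, the game affects only their weights, and not the solutions in (i).*

*Proof.* **A local function.** For integers $F_0,\dots,F_r$, let

$$G(F_0,\dots,F_r)=\sum_{s=0}^{k-1}\Phi\left(\Big(\Big\lfloor\frac{F_0+s}{k}\Big\rfloor-\Big\lfloor\frac{F_j+s-\bar y_j}{k}\Big\rfloor\Big)_{j=1}^r\right).$$

If $F_j=F_0$, the $j$-th argument is $[(F_0+s)\bmod k<\bar y_j]$. Hence

$$G(F,\dots,F)=B\quad\text{for every integer }F.\tag{10}$$

Put $\Delta^i_j=\bar y_j-ky^i_j$. If $F_j=F_0+\Delta^i_j$, the $j$-th argument is $y^i_j$ for every $s$.

**A distribution with uniform marginals.** Let $\Omega=\{0,\dots,K-1\}$, where $K\ge U$ is a large power of two. Read the index $i$ modulo $k$. For each $j$, the $k$ steps $\Delta^i_j$ sum to zero. Call a pair $(\omega,i)$ *$j$-free* if the closed walk from $\omega$ with steps $\Delta_j^i,\Delta_j^{i+1},\dots$ stays in $\Omega$.

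Choose $(\omega^0,i)$ uniformly. Let $\omega^j=\omega^0+\Delta^i_j$ if this pair is $j$-free, and $\omega^j=\omega^0$ otherwise. The map $(\omega,i)\mapsto(\omega+\Delta^i_j,i+1)$ permutes the $j$-free pairs. Therefore every $\omega^j$ is uniform on $\Omega$.

With probability $1-O(1/K)$ the pair is free for all $j$, and then $G(\omega^0,\dots,\omega^r)=k\Phi(y^i)$. In every case the arguments of $\Phi$ lie in $\{0,\dots,k\}$, so $G$ is bounded independently of $K$. We fix $K$ so that

$$\mathbb E\,G(\omega^0,\dots,\omega^r)\le A+\varepsilon.\tag{11}$$

**The program.** For a function $F:\Omega^q\to\Omega$, put

$$\mathcal G(F)=\mathbb E\,G\big(F(\omega^0),\dots,F(\omega^r)\big),\qquad\mathcal S(F)=\sum_i\mathbb E\,|F(\omega)-F(\omega^{\oplus i})|.$$

In $\mathcal G$, the $q$ coordinates are drawn independently from the above distribution. In $\mathcal S$, the point $\omega$ is uniform and $i$ ranges over its $q\log_2K$ bits.

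The unknowns are the values of one function $F_v$ per vertex. The objective is

$$\mathbb E_u\Big[\mathcal G(F_u)+\frac\varepsilon K\mathcal S(F_u)\Big]+\frac{B}{\varepsilon^2}\,\mathbb E_{(u,v,\pi)}\,\mathbb E_\omega\,|F_u(\omega)-F_v(\omega\circ\pi)|.\tag{12}$$

In the first part, $u$ is a random endpoint of a random edge. In the second, $(\omega\circ\pi)_i=\omega_{\pi(i)}$. We list the terms of all triples $(u,v,\pi)$, with weight zero for those that are not edges.

To obtain a difference program, represent each unknown value $F\in\Omega$ by the variables $z_{F,s}=\lfloor(F+s)/k\rfloor$, for $0\le s<2k$. These vectors are exactly the integer solutions of

$$z_{F,s}\le z_{F,s+1},\qquad z_{F,s+k}=z_{F,s}+1,\qquad 0\le z_{F,s}\le\lfloor(K-1+s)/k\rfloor,$$

and their entries are at most $K$. The arguments of $\Phi$ in $G$ are the differences $z_{F_0,s+k}-z_{F_j,s+k-\bar y_j}$. Moreover, $|F-F'|=\sum_{s<k}|z_{F,s}-z_{F',s}|$ is a non-negative combination of terms of type S.

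**Proof of (i).** Take $F_v(\omega)=\omega_{\ell(v)}$. Then $\mathcal G(F_v)$ is the left side of (11), and $\mathcal S(F_v)=K-1$. So the first part of (12) is a constant $A'\le A+2\varepsilon$. In the second part, a satisfied edge contributes zero. Any other edge contributes a constant $\Gamma$, equal to $B/\varepsilon^2$ times the mean distance between two independent uniform elements of $\Omega$.

**Proof of (ii).** We may assume that (12) is at most $B$. Call $u$ *smooth* if $\mathcal S(F_u)\le KB/\varepsilon^2$. By Markov's inequality, a random edge has a non-smooth endpoint with probability at most $2\varepsilon$. Likewise, it has $\Pr_\omega[F_u(\omega)\ne F_v(\omega\circ\pi)]>\varepsilon$ with probability at most $\varepsilon$.

For smooth $u$, apply Friedgut's theorem to each output bit of $F_u$, with error $\varepsilon/\log_2K$. Outside a set of measure at most $\varepsilon$, the function $F_u$ agrees with a function $\tilde F_u$ of a non-empty set $J_u$ of at most $J$ coordinates. The bound $J$ does not depend on $q$. Set $\delta=\varepsilon/J^2$.

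Label each smooth $u$ at random from $J_u$. An edge with smooth endpoints and $J_u\cap\pi(J_v)\ne\emptyset$ is satisfied with probability at least $1/J^2$. Since the game has value at most $\delta$, these edges have total probability at most $\varepsilon$.

The remaining edges have probability at least $1-4\varepsilon$. For each of them, $\tilde F_u(\omega)$ and $\tilde F_v(\omega\circ\pi)$ are independent, and they agree with probability at least $1-3\varepsilon$. Each must therefore take some single value with probability at least $1-3\varepsilon$. So $F_u$ and $F_v$ are constant outside sets of measure at most $4\varepsilon$.

The points $\omega^0,\dots,\omega^r$ are each uniform. By (10) and a union bound, both $\mathcal G(F_u)$ and $\mathcal G(F_v)$ are at least $(1-4(r+1)\varepsilon)B$. Averaging over the edges gives (ii). □

### 4.3 Lower bounds for algorithms and for linear relaxations

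The UGC [14] states that for every $\delta>0$ there is $q$ such that it is NP-hard to distinguish games with $q$ labels of value at least $1-\delta$ from those of value at most $\delta$.

**Theorem 2.** *Assume the UGC. Fix integers $1\le L<U$ and $\varepsilon_0>0$. It is NP-hard to approximate $m$-CLSP-MOQ-DTW, with $m$ part of the input, within:*

1. *$2-L/U-\varepsilon_0$, even with free production and linear storage costs, a special case of (NS);*
2. *$U/L-\varepsilon_0$, even with linear production and storage costs;*
3. *any constant, with free production and concave storage costs.*

*Proof.* Use Pattern S, P or F respectively. Apply Property 6, and then Property 5 with $\Lambda=B$. Invoke the UGC with $\delta'=\min\{\delta,\varepsilon/\Gamma\}$.

A game of value at least $1-\delta'$ gives a plan of cost at most $A+3\varepsilon$. For a game of value at most $\delta'$, every plan costs at least $B'$. As $\varepsilon$ tends to 0, the ratio $B'/(A+3\varepsilon)$ tends to $B/A$. This limit equals $2-L/U$ in the first case. For a large fixed $k$, it is arbitrarily close to $U/L$ in the second case and arbitrarily large in the third. □

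**Remark 1.** The equality $Q=R$ is not essential if set-up costs are allowed. Repeat the instance $\lceil wm/\varepsilon\rceil$ times, starting each copy with a block of type S. Before each cycle and after the last, insert $H$ periods with no demand, no storage cost and a prohibitive set-up cost. Take $Q+1=w+H$ and $R+1=w+2H$.

Periodic calendars remain feasible. Conversely, if no order is placed in an inserted period, (6) forces exactly $m$ orders in each cycle. It also forces the cumulative counts within a cycle to be non-increasing from one cycle to the next. These counts change at most $wm$ times, so the lower bound applies to all but a fraction $\varepsilon$ of the copies. The three bounds therefore hold with $(R+1)/(Q+1)$ as close to 2 as desired.

For linear relaxations, the UGC can be replaced by a theorem of Lee, Raghavendra and Steurer [16], which builds on [3, 4]. We state it in the framework of [2]. Fix $q\ge2$ and $\delta'>0$. For each vertex set $V$, consider a polyhedron in which every labelling $\ell$ is represented by a point. Suppose that every game on $V$ of value at most $1/q+\delta'$ has an affine function that equals $\mathrm{val}(\ell)$ at the point of each $\ell$, and is at most $1-\delta'$ on the polyhedron. Then the number of inequalities is not polynomially bounded in $|V|$.

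**Theorem 3.** *Fix integers $1\le L<U$ and $\varepsilon_0>0$. There are data sets, with $m$ and the demands polynomially bounded in $T$, for which no linear relaxations of size polynomial in $T$ have gap at most $2-L/U-\varepsilon_0$ under (NS). The same holds with gap $U/L-\varepsilon_0$ for arbitrary non-negative linear costs.*

*Proof.* Let $\gamma$ be the gap in question; we may assume $\gamma\ge1$. Choose Pattern S or P with $B/A>\gamma$, and then $\varepsilon$ with $B'/\gamma\ge A+3\varepsilon$. Choose $q$ and $\delta'$ with $1/q+\delta'\le\delta$ and $\Gamma\delta'\le\varepsilon$.

Apply Properties 6 and 5 with $\Lambda=B$. All games on $V$ give the same lot sizing data apart from the costs, and $T$ is polynomial in $|V|$. Each labelling gives one plan, which does not depend on the game.

Take a relaxation of gap at most $\gamma$, and represent each labelling by a point that projects onto its plan. For a game, the affine function

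$$1-(\text{cost}-A')/\Gamma$$

equals $\mathrm{val}(\ell)$ at these points. If the game has value at most $\delta$, the cost is at least $B'/\gamma\ge A'+\varepsilon$ throughout the relaxation. The function is then at most $1-\delta'$. By the cited theorem, the size cannot be polynomially bounded. □

## 5 Strong NP-hardness when the costs are stationary

Section 4 uses costs that vary with time. We now take free production and $h_t(I)=I$, so that only the demands can carry information. Constants in $O(\cdot)$ depend only on $U$.

Consider a graph with vertices $1,\dots,n$. Put $J=U+2$, $e_x=xJ$, $w=(n+1)J$, $m=w-n$ and $Q=R=w-1$. A period congruent to some $e_x$ modulo $w$ is a *vertex period*.

**Definition 5.** *Regular calendars.* The regular calendar of $z\in\{0,1\}^n$ has one order in each period of the cycle, except that periods $e_x$ and $e_x+1$ have $z_x$ and $1-z_x$ orders. We write $\nu$ for the regular calendar of $z=0$.

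For a regular calendar, $N_t=\nu_t+z_x$ if $t\equiv e_x \pmod w$, and $N_t=\nu_t$ outside the vertex periods. Between consecutive multiples of $J$, the count $\nu$ increases by at least $U+1$. For an arbitrary calendar, $|N_t-\nu_t|\le m$.

**Definition 6.** *Legs.* A leg is an interval $(e,e']$ whose only demand is an amount $\Delta$ in period $e'$, where $L(N_{e'}-N_e)\le\Delta\le U(N_{e'}-N_e)$ for every calendar.

Suppose that the horizon is a succession of legs. By Property 2, every calendar is feasible and its least inventory is zero at the ends of the legs. The cost of a leg is then

$$\sum_{e<t<e'}\big(L(N_t-N_e)+E_t^+\big),\qquad E_t=(U-L)N_t+LN_e-UN_{e'}+\Delta.\tag{13}$$

To construct a leg, choose a *pivot* $t^*$ at least $3Uw$ periods from both ends, and an integer $\gamma$ with $|\gamma|\le U$. Choose $\Delta$ so that $E_{t^*}=\gamma$ for the calendar $\nu$. For every calendar we then have $|E_{t^*}|\le3Um$. Also, $E_t$ is non-decreasing and grows by at least $m$ per cycle. Thus $E_t\le0$ for $t\le t^*-3Uw$, and $E_{e'}\ge0$. In particular $E_e\le0\le E_{e'}$, which is the condition of Definition 6.

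**Property 7.** *The following blocks can be built from legs.*

*(a) A block of length $O(w^2)$ whose cost is $\frac{U-L}2\Pi(N)$ plus an affine function of $N$. Here $\Pi(N)$ is a non-negative integer that vanishes exactly on the regular calendars.*

*(b) For vertices $x\ne y$, a block of length $O(w)$ whose cost on regular calendars is $z_xz_y$ plus an affine function of $z$. Its cost varies by $O(w^2)$ over all calendars.*

*(c) For integers $0\le l<w$ and $H\ge0$, a block of length $Hw+O(w)$ whose cost is $LH\,\psi_l(N)+\text{const}+O(w^2)$, where $\psi_l(N)=\sum_{t=0}^{w-1}N_t-wN_l$.*

*Proof.* (a) For each $j=0,\dots,m$, use a leg of one cycle with $\Delta=Um-(U-L)j$. Counting from its start, $E_t=(U-L)(N_t-j)$. Since $\sum_j(N_t-j)^+=N_t(N_t+1)/2$, the claim holds with

$$\Pi(N)=\sum_{t=1}^{w-1}(N_t-\nu_t)\big(N_t-\nu_t-[t\text{ is a vertex period}]\big).$$

(b) Use two legs of length $O(w)$ that meet at a period congruent to $e_y$. The first has its pivot at a multiple of $w$, with $\gamma=0$. The second has its pivot congruent to $e_x$, with $\gamma=1-U$. On a regular calendar, their values $E_t$ are respectively

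$$(U-L)(N_t-\nu_{t^*})-Uz_y\qquad\text{and}\qquad(U-L)(N_t-\nu_{t^*})+Lz_y+1-U.$$

Outside the vertex periods, $E_t^+$ depends only on the binary variable $z_y$, so it is affine. At a vertex period after the pivot, $N_t-\nu_{t^*}\ge U+1$ and $E_t\ge0$. At a vertex period before the pivot, $N_t-\nu_{t^*}\le-U$ and $E_t\le0$. In both cases $E_t^+$ is again affine. The only remaining term is at the second pivot:

$$\big((U-L)z_x+Lz_y+1-U\big)^+=z_xz_y.$$

Over all calendars, each of the $O(w)$ terms of (13) varies by $O(w)$.

(c) Use two legs that meet at a period $e\equiv l\pmod w$, both with $\gamma=0$. The first has length $O(w)$. The second has pivot $e+(H+3U)w$ and ends $O(w)$ periods later. In its first $Hw$ periods $E_t\le0$, so these periods cost $LH\psi_l(N)$ plus a constant. Each of the other $O(w)$ terms varies by $O(w)$. □

**Theorem 4.** *For all fixed integers $1\le L<U$, the problem $m$-CLSP-MOQ-DTW with objective $\sum_tI_t$ and with $m$ part of the input is strongly NP-hard.*

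*Proof.* We reduce from the maximum independent set problem. Let

$$\phi(z)=\sum_{\text{edges }xy}z_xz_y-\sum_xz_x.$$

Removing one endpoint of a selected edge never increases $\phi$. Hence its minimum over $\{0,1\}^n$ is minus the independence number.

The affine function in Property 7(b) has linear coefficients $O(w^2)$. After the substitution $z_x=N_{e_x}-\nu_{e_x}$, it varies by $O(w^4)$ over all calendars. One block (b) per edge therefore costs $\tilde\phi(N)$ plus an affine function, where $\tilde\phi=\phi$ on regular calendars and $|\tilde\phi|=O(w^6)$ on all calendars.

Take $w^4$ copies of these blocks and $w^{11}$ copies of block (a). Their total cost is

$$w^{11}\tfrac{U-L}2\Pi(N)+w^4\tilde\phi(N)-\sum_{l=1}^{w-1}a_lN_l+\text{const},$$

with computable and polynomially bounded coefficients $a_l$. Put $a_0=-\sum_{l\ge1}a_l$ and $a^*=\max_la_l$. Since $\sum_l\psi_l=0$ and $\sum_la_l=0$,

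$$\sum_{l=0}^{w-1}\frac{a^*-a_l}{w}\,\psi_l(N)=\sum_{l=1}^{w-1}a_lN_l.$$

For each $l$, add a block (c) with $H=\lfloor(a^*-a_l)/(wL)\rfloor$. Each rounding introduces an error $O(w^2)$. The total cost becomes

$$\text{const}+w^{11}\tfrac{U-L}2\Pi(N)+w^4\tilde\phi(N)+O(w^3).$$

For large $n$, every optimal calendar is therefore regular and minimizes $\phi$. The graph has an independent set of size $\kappa$ if and only if some plan improves on the least cost of the calendar $\nu$ by at least $(\kappa-\frac12)w^4$. The horizon and all the numbers are polynomially bounded in $n$. □

**Remark 2.** Algorithm 1 accepts any further integer bounds on the number of orders in intervals, since these are difference constraints. The low-cost plans of Sections 4 and 5 have at most one order per period. Theorems 1–4 thus also hold for the single-supplier model of [12] when the right-hand sides of (4) and (5) are changed from 1 to an input $m$.

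## 6 Conclusion

We have studied lot sizing with any number of identical suppliers under a stability contract. One minimum cost flow gives the ratio $2-L/U$ for non-speculative costs, and the ratio $U/L$ for concave production and linear storage costs. For $L<U$ and under the UGC, it is NP-hard to obtain smaller constants, or any constant with concave storage costs. For the corresponding linear costs, the two ratios are unconditionally the best gaps of cost-independent linear relaxations of polynomial size.

Two questions remain open. With stationary costs the problem is strongly NP-hard, but we do not know whether it has an approximation scheme. Our lower bounds also use both sides of the time window, so the thresholds might be smaller when only the minimum spacing $Q$ is imposed.
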